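\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Coded Computing via Binary MDS Codes:\\ Nearly Linear Encoding at Every Rate above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear job that is encoded by a real $k\times n$ matrix and run on $n$ straggling servers has the least possible average execution time exactly when the matrix is maximum distance separable (MDS). Soleymani, Jamali, and Mahdavifar showed that random $\pm1$ matrices approach this time as $n$ grows. We show that it is attained exactly by $\pm1$ matrices that can be applied in nearly linear time. For every fixed rate above $1/2$, every $\delta>0$, and all large $n$, there is a $\pm1$ matrix that is MDS over the reals and whose rows change sign at most $n^{1+\delta}$ times in total. Encoding then takes $O(n^{1+\delta})$ additions and subtractions, whereas a random $\pm1$ matrix needs $\Omega(n^2/\log n)$. The construction extends to any fixed alphabet of $q$ real numbers at every fixed rate above $1/q$. This threshold cannot be lowered, and $\Omega(n\log n)$ changes are necessary at every fixed rate below one. In the shifted-exponential model with straggling parameter $\mu>1-\ln2$, the $\pm1$ codes are exactly optimal among linear codes of all rates once $n$ is large. The construction is probabilistic, and the results concern exact arithmetic.
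\end{abstract}

\section{Introduction}
Coded computing protects a large linear job against slow servers. The job is split into $k$ tasks, and each of $n$ servers receives a linear combination of them. If the generator matrix is maximum distance separable (MDS), then the first $k$ answers always determine the result. The classical real MDS matrices, however, have entries whose precision grows with $n$.

Soleymani, Jamali, and Mahdavifar \cite{SJM} proposed using \emph{binary} codes, meaning real codes whose generator matrices have entries $\pm1$. For random binary codes of fixed rate they proved that $n$ times the average execution time is within $O(\log n/n)$ of the MDS value. For low complexity they turned to Reed--Muller and polar codes, which are not MDS. They also pointed out that the best binary codes for this problem were unknown.

Two compromises are thus made in \cite{SJM}: execution time is traded first for a binary alphabet, and then for structure. We show that, for long codes of rate above $1/2$, a binary alphabet and nearly linear encoding together cost no execution time at all.

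\subsection{Related Work}
The run-time model used here is that of \cite{Lee,SJM}. Real polar codes have $O(n\log n)$ encoders and decoders, and their execution time was analyzed in \cite{Pilanci,FM}. Their gap to the MDS value tends to zero but remains positive.

MDS matrices with small integer entries have been studied in compressed sensing. Fukshansky, Needell, and Sudakov \cite{FNS} obtained $n=1.2938k$ with entries in $\{0,\pm1\}$ and asked for the best possible length. Further bounds are due to Konyagin and Sudakov \cite{KS} and to Karingula and Lovett \cite{KL}, who also asked whether a small alphabet can yield faster algorithms. For a fixed alphabet, the existence proofs in \cite{FNS,KL} take a matrix with independent entries and add up the singularity probabilities of its $\binom nk$ square submatrices. With Tikhomirov's estimate $(1/2+o(1))^k$ \cite{Tikh}, this gives $\pm1$ MDS matrices at rates above $0.773$. The singularity probability is now known to be $(2+o(1))k^22^{-k}$ \cite{HSW}, so this calculation goes no further. The matrices that it produces have no fast encoder (Remark 1).

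Several of our ingredients are borrowed. A sparse matrix followed by a running sum is the form of repeat-accumulate and expand-accumulate codes \cite{DJM,EA}. Random layers of different densities were used in \cite{Gal} to obtain linear distance, and our alternation between rows and columns resembles the recursion for superconcentrators \cite{Valiant}. Small entries were made to simulate large ones, in a different way, in \cite{AV}. The analysis uses the least common denominator method of Rudelson and Vershynin \cite{RV08,RV09}, the random rounding of Livshyts \cite{Liv}, and the row exposure argument of \cite{KKS}.

\subsection{Our Contributions}
The results are as follows.
\begin{itemize}
\item Over any fixed alphabet of $q$ reals, at any fixed rate above $1/q$, and for all large $n$, we construct MDS matrices in which at most $n^{1+\delta}$ entries differ from their left neighbors (Theorem \ref{main}).
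\item We complement this with the Plotkin bound on the rate, and with an $\Omega(n\log n)$ bound on the number of such entries at fixed rates below one (Proposition \ref{converse}).
\item We deduce that long binary codes with nearly linear encoders attain the optimal execution time when $\mu>1-\ln2$, and that no long binary code attains it when $\mu<1-\ln 2$ (Corollary \ref{time}).
\end{itemize}

The difficulty is that exponentially many determinants must be nonzero, while a typical row carries only about $n^\delta$ random bits. Our matrices contain many nearly equal columns, and every set of $k$ columns includes some of them. Eliminating their differences merges many rows into one, and pools the randomness of those rows. A tree structure similarly gives many columns a common random part. Both effects occur on a sequence of scales, along which we reduce the kernel to zero.

Section \ref{model} gives the model and Section \ref{limits} the results. The code is defined in Section \ref{construction}. Section \ref{tools} collects the probabilistic estimates, and Section \ref{mds} proves the MDS property. Section \ref{concl} concludes.

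\section{System Model}\label{model}
Let $G$ be a real $k\times n$ matrix of rank $k$. Server $j$ receives the combination of the $k$ tasks given by column $j$. The run times are independent, and each exceeds $t\geq1/k$ with probability $\exp(-\mu(kt-1))$. The job ends when the columns of the finished servers span $\R^k$. By \cite[Theorem 2]{SJM}, the average execution time is
\begin{equation}\label{Tavg}
T_{\rm avg}(G)=T^{\rm MDS}(n,k)+\frac1{\mu k}\sum_{i=1}^{n-k}\frac{p_{n,k}(i)}{i},
\qquad
T^{\rm MDS}(n,k)=\frac1k+\frac1{\mu k}\sum_{i=n-k+1}^n\frac1i ,
\end{equation}
where $p_{n,k}(i)$ is the probability that deleting $i$ random columns lowers the rank. The matrix is \emph{MDS} if its submatrix $G_S$ is nonsingular for every set $S$ of $k$ columns. Hence $T_{\rm avg}(G)\geq T^{\rm MDS}(n,k)$, with equality exactly for MDS matrices.

We measure the cost of encoding by the \emph{variation}
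\[
\var(G)=\#\{(i,j):G_{i,j}\neq G_{i,j+1}\}.
\]
Each encoded task can be obtained by updating the previous one. For a $\pm1$ matrix this takes at most $k+2\var(G)$ additions and subtractions of tasks in total. For any real matrix it takes $O(k+\var(G))$ additions and multiplications by scalars.

\section{Fundamental Limits}\label{limits}
We begin with two obstructions, and then state the theorem that nearly meets both at once. The first obstruction is Plotkin's bound applied to the rows.

\begin{proposition}\label{converse}
Let $G$ be a $k\times n$ MDS matrix over an alphabet of $q\geq2$ reals, with $q<k<n$. Then
\[
n\leq\frac{q(k-1)^2}{k-q}
\qquad\text{and}\qquad
\var(G)\geq\frac{k(n-k)}{4n}\log_q\frac{k}{2q}-\frac k2 .
\]
\end{proposition}
\begin{proof}
Two rows agree in at most $k-1$ columns. In each column, at least $k^2/q-k$ ordered pairs of distinct rows agree. Thus $n(k^2/q-k)\leq k(k-1)^2$, which is the first bound.

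Let $\ell=\lfloor2\var(G)/k\rfloor+1$. At least $k/2$ rows have at most $\ell$ changes. Cut the columns into intervals of length $s=\lceil(n-k)/(2\ell)\rceil$, the last one possibly shorter. If two such rows agreed at the start of every interval, they would differ in at most $2\ell(s-1)\leq n-k$ columns, which is impossible. Therefore $k/2\leq q^{1+2\ell n/(n-k)}$, and the second bound follows.
\end{proof}

\begin{theorem}[MDS Codes of Nearly Linear Variation]\label{main}
Let $\cA$ be a set of $q\geq2$ real numbers, let $1/q<R<1$, and let $\delta>0$. For all sufficiently large $n$ and all $k$ with $Rn\leq k\leq n$, there is an MDS matrix $G\in\cA^{k\times n}$ with $\var(G)\leq n^{1+\delta}$.
\end{theorem}

The proof occupies Sections \ref{construction}--\ref{mds}.

\begin{corollary}[Exact Optimality of Binary Codes]\label{time}
Fix $\mu,\delta>0$, and let $T^*(n)=\min_kT^{\rm MDS}(n,k)$. If $\mu>1-\ln2$, then for all large $n$ some $\pm1$ matrix with $n$ columns has $T_{\rm avg}=T^*(n)$ and can be applied with $O(n^{1+\delta})$ additions and subtractions. If $\mu<1-\ln2$, then for all large $n$ every $\pm1$ matrix with $n$ columns has $T_{\rm avg}>T^*(n)$.
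\end{corollary}
\begin{proof}
By \eqref{Tavg}, $T^{\rm MDS}(n,k+1)-T^{\rm MDS}(n,k)$ has the sign of
\[
\sum_{i=n-k+1}^n\Big(\frac1{n-k}-\frac1i\Big)-\mu .
\]
The sum increases with $k$, and it tends to $f(R)=R/(1-R)+\ln(1-R)$ when $k/n\to R$. So the minimizing dimensions satisfy $k/n\to R^*$, where $f(R^*)=\mu$, as in \cite{Lee,SJM}. The function $f$ is strictly increasing and $f(1/2)=1-\ln2$. Apply Theorem \ref{main} if $R^*>1/2$, and Proposition \ref{converse} if $R^*<1/2$.
\end{proof}

\noindent\textbf{Remark 1.} The value $\mu=1$ used in \cite{SJM} gives $R^*\approx0.6822$, which is below the rate $0.773$ reached by the direct union bound. Moreover, programs with $s$ additions and subtractions compute only $(s+n)^{O(s+n)}$ different matrices. At a fixed rate, almost every $\pm1$ matrix therefore needs $\Omega(n^2/\log n)$ of these operations.

\noindent\textbf{Remark 2.} Deleting columns does not increase the variation. So $G_S$ and its transpose can be applied in $O(n^{1+\delta})$ operations, and conjugate gradients on the normal equations decode any $k$ answers in $O(n^{2+\delta})$ exact arithmetic operations. We claim neither a nearly linear decoder nor numerical stability.

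\section{Code Construction}\label{construction}
In this section we define a random matrix $G$ and establish those of its properties that do not depend on a choice of $k$ columns.

Scale $\cA$ so that it contains two letters $\alpha$ and $\alpha+1$. Put $\varepsilon=(R-1/q)/2$. Choose an integer $H\geq15$ with $13/H<\delta$, and let $J=H-13$ and $g=q^J$. Since columns can be deleted afterwards, we may enlarge $n$ by a factor $1+o(1)$ and assume that
\[
n=gN,\qquad N=\lambda^H,\qquad (1/q+\varepsilon)n\leq k\leq n
\]
for an integer $\lambda$. Then $N\leq k\leq gN$. Throughout, $k$ is large. The positive constants $c,C$ and all implied constants depend only on $\cA,R,\delta$, and may change from line to line. We write $|x|$ for the Euclidean norm of a vector.

\subsection{The Deterministic Part}
Take the complete $\lambda$-ary tree of height $H$, and identify each node with the set of leaves below it. Each leaf $\gamma$ carries $g$ columns $(\gamma,x)$, where $x\in[q]^J$. The columns are ordered leaf by leaf, from left to right. We use the sequence of depths
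\begin{equation}\label{depths}
(h_1,\dots,h_{2J+2})=(H-1,H-1,\,H-2,H-2,\,\dots,\,14,14,\,13,7,\,7,0).
\end{equation}
It satisfies $h_i-7\leq h_{i+2}<h_i$ for $1\leq i\leq 2J$.

The rows are of three kinds. There is a \emph{tag row} $(j,\nu,y)$ for each $j\in[J]$, each node $\nu$ of depth $h_{2j}$, and each $y\in[q]$. These number $O(k/\lambda)$. There are $K=\lceil(1-\frac1{2g})k\rceil$ \emph{sparse rows}. The remaining rows, at least $k/(4g)$ of them, are \emph{free}.

The sparse rows are filled using the following lemma, which is proved in Appendix \ref{app}.

\begin{lemma}\label{sparse}
For $0<\eta<1$ and $\Lambda\geq1$ there is $w$ such that the following holds for all large $K$ and all $K\leq n\leq\Lambda K$. Given at most $2^n$ subspaces of $\R^n$ of dimension at most $(1-\eta)K$, some $\Omega\in\{0,1\}^{K\times n}$ with at most $w$ ones in each row and each column is injective on every one of them.
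\end{lemma}

For a set $S$ of $k$ columns, let $\cX_S$ be the space of vectors that are supported on $S$ and have sum zero on the columns of each leaf. Since $S$ meets at least $k/g$ leaves, $\dim\cX_S\leq(1-1/g)k\leq(1-\frac1{2g})K$. Fix a matrix $\Omega$ from Lemma \ref{sparse} that is injective on every $\cX_S$. Regard its columns $\omega_{\gamma,x}$ as vectors of $\R^k$ supported on the sparse rows. Define the \emph{offsets}
\[
o_{\gamma,x}=\omega_{\gamma,x}+\sum_{j=1}^J\mathbf e_{(j,\nu_j(\gamma),x_j)}\in\{0,1\}^k ,
\]
where $\nu_j(\gamma)$ is the ancestor of $\gamma$ of depth $h_{2j}$ and $\mathbf e$ denotes a standard basis vector.

Let $F_\gamma$ be the union of the supports of the $g$ offsets at $\gamma$, and let $P_\gamma$ be the set of sparse rows in $F_\gamma$. These sets have bounded size. A sparse row lies in $O(1)$ of the sets $F_\gamma$, a tag row in at most $k/\lambda^7$, and a free row in none.

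\subsection{The Random Part}
Put $p_h=\lambda^{10-h}$ and $p=p_H$. Each node $\nu$ of depth at least $13$ receives a vector $c_\nu\in\cA^k$. To \emph{resample} a coordinate is to overwrite it with a uniform letter. All coin tosses and letters below are independent.
\begin{itemize}
\item At depth $13$, all coordinates are uniform letters.
\item At depth $14\leq h<H$, a node copies the vector of its parent and resamples each coordinate with probability $p_h$.
\item A leaf $\gamma$ copies the vector of its parent and then performs three operations in order. First, for each leaf $\gamma'$ in turn, with probability $p$ it applies the \emph{patch} $\gamma'$, which resamples all coordinates in $P_{\gamma'}$. Second, it resamples each single coordinate with probability $p$. Third, it sets the coordinates in $F_\gamma$ to $\alpha$.
\end{itemize}
Column $(\gamma,x)$ of $G$ is $c_\gamma+o_{\gamma,x}$. By the third operation, its entries lie in $\cA$. A node of depth at least $14$ \emph{touches} a row if one of its operations writes to that coordinate.

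\subsection{Typical Properties}
Let $\beta>0$ be a small constant, to be fixed in Section \ref{chains}.

\begin{lemma}\label{typical}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Each node of depth $h\geq14$ touches $O(kp_h)$ rows, and each sparse row is touched by $O(\lambda^{10})$ leaves. Moreover, $\var(G)=O(k\lambda^{13})$.
\item[(b)] Let $\nu$ be a node that is not a leaf, let $x\in[q]^J$, and let $\cM\subseteq\nu$ consist of at least $\beta|\nu|$ leaves whose sets $P_{\gamma'}$ are disjoint. Then, for all but $N/\lambda^{12}$ leaves $\gamma$ of the tree, there are at least $c|\cM|$ leaves $\gamma'\in\cM$ such that the vector of the parent of $\gamma$ equals $\alpha+\omega_{\gamma',x}$ on $P_{\gamma'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first sentence of (a) follows from Chernoff's bound, since $kp_h\geq\lambda^{10}$. Now build $G$ from the top down. After depth $13$ its variation is at most $k\lambda^{13}$. Each of the $O(k\lambda^{10})$ later touches makes one row constant on an interval, and so adds at most $2$. The offsets add $O(n)$.

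For (b), fix $\nu,x,\cM$. The vector of a parent is uniform on $\cA^k$, so the $|\cM|$ equalities are independent, and each has probability at least $q^{-gw}$. A given leaf is therefore exceptional with probability at most $\exp(-c|\nu|)$. The $\lambda^{13}$ subtrees rooted at depth $13$ are independent. Hence the probability that more than $\lambda$ of them contain exceptional leaves is at most $(N\exp(-c|\nu|))^{\lambda}$. Since $|\nu|\geq\lambda$, this permits a union bound over the $2^{|\nu|}$ sets $\cM$ and over $\nu$ and $x$.
\end{proof}

Let $x_1^*\geq x_2^*\geq\cdots$ be the absolute values of the coordinates of a vector $x$. Put $b=\lambda^{H-1}$, and call $x$ \emph{spread} if $x_b^*\geq k^{-3H}x_1^*$.

\begin{lemma}\label{spread}
With probability $1-o(1)$, the following vectors are all spread:
\begin{enumerate}
\item[(a)] every $u\in\R^k$ that is orthogonal to at least $(1/q+\varepsilon/2)n$ columns of $G$;
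\item[(b)] every $\theta\in\R^N$ such that $\sum_\gamma\theta_\gamma c_\gamma$ vanishes on the free rows.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ is not spread, there is a least $j$ with $0\leq j\leq H-2$ and $x^*_{\lambda^{j+1}}<k^{-3}x^*_{\lambda^j}$. Scale so that $x^*_{\lambda^j}=1$, and round each coordinate toward zero to a multiple of $k^{-3}$. The resulting vector $y$ has fewer than $\lambda^{j+1}$ nonzero coordinates, all of absolute value at most $k^{3H}$. At least $\lambda^j$ of them are \emph{large}, that is, of absolute value at least $1$. For each $j$ there are $\exp(O(\lambda^{j+1}\log k))$ such vectors. Any vector with entries in $\cA$ that is orthogonal to $x$ has inner product at most $1/k$ in absolute value with $y$. Call such an inner product \emph{small}. It suffices to show, for a fixed $y$, that the required number of small inner products occurs with probability at most $\exp(-c\lambda^{j+2})$.

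For (a), let $h=\max(13,j+2)$ and condition on all choices at depths below $h$. For all but $o(N)$ leaves $\gamma$, with probability $1-o(1)$ some large coordinate outside $F_\gamma$ is written at the ancestor of $\gamma$ of depth $h$. For $h=13$ this holds because a row lies in $o(N)$ of the sets $F_\gamma$. For $h>13$ it holds because $p_h\lambda^j=\lambda^8$. Given the coin tosses, that coordinate of $c_\gamma$ is uniform and independent of the others, and at most one of its $q$ values makes the inner product with a given column of $\gamma$ small. The expected fraction of small inner products is thus at most $1/q+o(1)$. The $\lambda^h$ subtrees rooted at depth $h$ are independent, so Hoeffding's inequality gives the bound $\exp(-c\lambda^h)$.

For (b), condition on all choices above the leaves. With probability at least $c\min(1,p\lambda^j)$, a given free row is resampled at a leaf where $y$ is large. Its inner product with $y$ is then small with probability at most $1/2$. The free rows are independent, so all their inner products are small with probability at most $\exp(-ck\min(1,p\lambda^j))\leq\exp(-c\lambda^{j+2})$.
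\end{proof}

Let $\cE$ be the event that the conclusions of Lemmas \ref{typical} and \ref{spread} hold.

\section{Anti-Concentration Bounds}\label{tools}
In this section all matrices have at most $k$ rows and columns. Write $\fr t$ for the distance from $t$ to the nearest integer, and $\dist(x)$ for the Euclidean distance from $x$ to the integer lattice. Put $A=3H+1$. The symbol $a$ denotes a number of order $\sqrt k/\lambda$.

A subspace $W$ is \emph{$(D,a)$-aperiodic} if $\dist(x)>a$ for all $x\in W$ with $k^A\leq|x|\leq D$. This is a version of having a large least common denominator \cite{RV08,RV09}.

A random vector $X$ is \emph{$\sigma$-diffuse} if there is a set $I$ of at most $k\lambda^{-5/2}$ coordinates such that
\[
|\E\exp(2\pi\mathrm i\,X\cdot x)|\leq\exp\Big(-\sigma\sum_{j\notin I}\fr{x_j}^2\Big)\qquad\text{for all }x .
\]
Adding a fixed vector preserves this property. To verify it, we use that a random variable $\xi$ which takes each of two values at distance $1$ with probability at least $\sigma$ satisfies
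\begin{equation}\label{coin}
|\E\exp(2\pi\mathrm i\,t\xi)|\leq1-2\sigma(1-|\cos\pi t|)\leq\exp(-\sigma\fr t^2).
\end{equation}

Esseen's inequality \cite{Esseen} states that a real random variable $\xi$ lies in a given interval of length $\rho$ with probability at most
\begin{equation}\label{esseen}
C\rho\int_{-1/\rho}^{1/\rho}|\E\exp(2\pi\mathrm i\,s\xi)|\,ds .
\end{equation}
Suppose that $X$ is $\sigma$-diffuse, that $k^A\leq|x|\leq\exp(\sigma a^2/2)$, and that $\dist(sx)>a$ whenever $k^A/|x|\leq s<1$. The coordinates in $I$ contribute only $o(a^2)$ to $\dist(sx)^2$. So for $\xi=X\cdot x$ the integrand is at most $\exp(-\sigma a^2/2)\leq1/|x|$ when $k^A/|x|\leq|s|<1$. Hence
\begin{equation}\label{unit}
\Pr[t\leq X\cdot x\leq t+1]\leq k^{A+1}/|x|\qquad\text{for all }t .
\end{equation}

The next lemma is a crude form of the small ball bounds of \cite{RV15}. The \emph{volume} of a set of vectors is that of the parallelepiped they span, and $\vol(B)$ is the volume of the columns of $B$.

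\begin{lemma}\label{ball}
Let $\xi$ have independent coordinates, each lying in any interval of length $\rho$ with probability at most $\tau$. Let $\|B\|\leq1$, and suppose that some $r$ columns of $B$ have volume at least $v>0$. Then, for $t\geq0$,
\[
\Pr\big[|B\xi|\leq t\rho\sqrt k\big]\leq v^{-1}\exp(\pi k)\,\big((t+1)\tau\big)^r .
\]
If $B$ is an orthogonal projection of rank $r$, one may take $v=2^{-k/2}$.
\end{lemma}
\begin{proof}
Condition on all but the $r$ distinguished coordinates, and add independent uniform variables on $[0,\rho]$ to these. This moves $B\xi$ by at most $\rho\sqrt k$. The new vector has density at most $(\tau/\rho)^r/v$ on an affine space of dimension $r$. A ball of radius $\sqrt k$ in $\R^r$ has volume at most $\exp(\pi k)$, because $\int\exp(-\pi|x|^2)dx=1$. This proves the bound. For a projection, the squared volumes of all sets of $r$ columns sum to $1$ by the Cauchy--Binet formula.
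\end{proof}

The following two lemmas show that diffuse equations remove aperiodic lines from a kernel, and that they extend the range of aperiodicity.

\begin{lemma}\label{rank}
Let $V$ be a fixed subspace of dimension $r-e$, where $e\geq0$, and let $X$ have $r$ independent $\sigma$-diffuse rows. Suppose that $D\geq k^A$ and $\sigma a^2\geq2\ln D$. Then $V\cap\ker X$ contains a $(D,a)$-aperiodic line with probability at most $2^r(k^{A+1}/D)^{e+1}$.
\end{lemma}
\begin{proof}
Expose the rows one at a time. Call a row \emph{idle} if the current kernel in $V$ contains an aperiodic line and the row vanishes on this kernel. By \eqref{unit}, applied to a point of norm $D$ on that line, a row is idle with conditional probability at most $k^{A+1}/D$. On the event in question the dimension drops at most $r-e-1$ times, so at least $e+1$ rows are idle.
\end{proof}

\begin{lemma}\label{step}
Let $W$ be a fixed $(D,2a)$-aperiodic subspace of dimension $d\leq k/\lambda$, and let $X$ have $r\leq d$ independent $\sigma$-diffuse rows. Suppose that a fixed matrix $B$ satisfies $\|B\|\leq1$ and $\vol(B)\geq \exp(-O(k))$, and that $|BXx|\leq k|x|$ always holds for $x\in W$. If $k^A\leq D\leq D'\leq k^k$ and $\sigma a^2\geq2\ln D'$, then
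\[
\Pr\big[W\cap\ker X\text{ is not }(D',a)\text{-aperiodic}\big]\leq C^k(D')^{d-r}D^{-d}.
\]
\end{lemma}
\begin{proof}
On each ray in $W$, take the first point $x$ with $k^A\leq|x|\leq D'$ and $\dist(x)\leq a$, if there is one. These points form a deterministic set, and their norms exceed $D$. We must bound the probability that one of them lies in $\ker X$.

Fix $\Delta=2^jD\leq D'$ and consider the points with $\Delta\leq|x|<2\Delta$. A maximal subset with pairwise distances above $D$ has at most $(5\Delta/D)^d$ elements. Every point $x$ under consideration is within distance $D$ of an element $x'$ of this subset. Since $x-x'\in W$ and $\dist(x-x')\leq2a$, aperiodicity improves this to $|x-x'|<k^A$. Thus $Xx=0$ implies $|BXx'|\leq k^{A+1}$.

By \eqref{unit} and Lemma \ref{ball}, the last event has probability at most $C^k(k^{C}/\Delta)^r$. Here $k^{Cr}=\exp(o(k))$. Summing over $x'$, and over the at most $k^2$ values of $\Delta$, gives the result.
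\end{proof}

The last lemma supplies the initial aperiodicity. Put
\[
a_0=\sqrt k/\lambda,\qquad c_0=1/(20gH),\qquad \ln D_0=c_0k\ln k/b=O(\lambda\ln k).
\]

\begin{lemma}\label{base}
Let $M$ have independent entries and $cp$-diffuse rows, and let $M_0$ be a fixed matrix of rank at most $b$. Let $V$ and $Y$ be fixed subspaces with $\dim V=m\geq k/g$ and $\dim Y\geq m-b$. With probability at least $1-k^{-ck}$, the following two statements do not both hold:
\begin{enumerate}
\item[(i)] $\|M-M_0\|_F^2\leq Cpk^2$;
\item[(ii)] some spread $x\in V$ has $Mx\perp Y$, $k^A\leq|x|\leq D_0$, and $\dist(x)\leq a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Removing large coordinates.} Let $x$ be as in (ii). Then $x_b^*\geq1$, and $x_1^*,\dots,x_b^*$ lie in at most $3H\log_2k+2$ dyadic intervals. One of these contains at least $b'=b/(4H\log_2k)$ of them. Let $Z$ be the set of coordinates above that interval, so that $|Z|\leq b$, and set these coordinates to zero. Let $z$ be the least positive multiple of the resulting vector with $\|z\|_\infty\geq1/2$ and $\dist(z)\leq a_0$. Choose a power of two $\Delta\in[1/2,D_0]$ with $\Delta\leq\|z\|_\infty<2\Delta$.

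At least $b'$ coordinates of $z$ have absolute value at least $\Delta/2$. Consequently, for $|s|<1$ and every set $I$ of at most $k\lambda^{-5/2}$ coordinates,
\begin{equation}\label{far}
\sum_{j\notin I}\fr{sz_j}^2\geq\min\big(s^2\Delta^2b'/8,\ a_0^2/2\big).
\end{equation}
Indeed, the first bound applies if $\|sz\|_\infty<1/2$, and otherwise the second follows from the minimality of $z$.

Fix $Z$ and $\Delta$, and condition on the columns of $M$ indexed by $Z$. Let $\Pi$ be the orthogonal projection onto a subspace of $Y$ of dimension $m-3b$ that is orthogonal to these columns and to the columns of $M_0$. Then $\Pi Mz=0$.

\emph{Rounding.} Consider all vectors $z$ obtained from $V$ by zeroing the coordinates in $Z$ that satisfy $\|z\|_\infty<2\Delta$, $\dist(z)\leq a_0$, and \eqref{far}. Let $\mathcal Y$ be the deterministic set of vectors obtained from them by rounding each coordinate up or down to a multiple of $1/\lambda$.

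These $z$ are covered by $(6\Delta)^m$ balls of radius $\sqrt k$. A ball of radius $2\sqrt k$ contains at most $C^k$ integer points, so the integer point $\bar z$ nearest to $z$ has at most $C^k\Delta^m$ possible values. For a rounding $y$ of $z$, the vector $\lambda(y-\bar z)$ is an integer point of norm at most $2\sqrt k$. Hence $|\mathcal Y|\leq C^k\Delta^m$.

Following \cite{Liv}, round the coordinates of $z$ independently and without bias. Then
\[
\E|(M-M_0)(y-z)|^2\leq\lambda^{-2}\|M-M_0\|_F^2 .
\]
So (i) and (ii) give some $y\in\mathcal Y$ with $|\Pi My|\leq C\rho\sqrt k$, where $\rho=\sqrt{pk}/\lambda>1$.

\emph{The union bound.} Fix $y\in\mathcal Y$ and a corresponding $z$. For $|s|\leq1/\rho$,
\[
p\sum_{j\notin I}\fr{sy_j}^2\geq\frac p2\sum_{j\notin I}\fr{sz_j}^2-\frac{ps^2k}{\lambda^2}\geq\frac p2\sum_{j\notin I}\fr{sz_j}^2-1 .
\]
Since $y$ vanishes on $Z$, the conditioning does not affect $My$. By \eqref{esseen} and \eqref{far}, each coordinate of $My$ lies in a given interval of length $\rho$ with probability at most
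\[
\frac{C\rho}{\Delta\sqrt{pb'}}+C\exp(-cpa_0^2)\leq\frac C\Delta\sqrt{\frac{\ln k}{\lambda}}+C\exp(-c\lambda^8)\leq\frac{\lambda^{-1/3}}{\Delta}.
\]
Apply Lemma \ref{ball} with $B=\Pi$, and sum over $y$, $Z$, and $\Delta$. The total is at most
\[
C^k\lambda^{-(m-3b)/3}D_0^{3b}\leq C^kk^{-k/(4gH)}k^{3c_0k}\leq k^{-ck}.\qedhere
\]
\end{proof}

\section{Proof of the MDS Property}\label{mds}
Fix a set $S$ of $k$ columns. We show that
\begin{equation}\label{goal}
\Pr[\cE\text{ holds and }G_S\text{ is singular}]\leq k^{-ck},
\end{equation}
uniformly in $S$. There are at most $2^n$ sets $S$, and on $\cE$ we have $\var(G)=O(n^{1+13/H})$. So \eqref{goal} implies Theorem \ref{main}.

Let $m\geq k/g$ be the number of leaves that $S$ meets. Choose one column of $S$ at each of them, and let $L$ be the resulting $k\times m$ matrix. Let $U$ be the span of the differences of columns of $S$ that share a leaf. These are differences of offsets, so $U$ is deterministic. By the choice of $\Omega$, it has dimension $k-m$ and projects injectively onto the sparse rows. Therefore $G_S$ is nonsingular if and only if the pairing
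\begin{equation}\label{pairing}
(u,\theta)\mapsto u\tr L\theta\qquad\text{on }U^\perp\times\R^m
\end{equation}
is nondegenerate.

\subsection{Two Chains of Subspaces}\label{chains}
For $1\leq i\leq2J$ we choose a set $\cN_i$ of $r_i$ nodes of depth $h_i$, and an integer vector $\psi_{i,\nu}$ for each $\nu\in\cN_i$. Here $r_i=\lceil\beta\lambda^{h_i}\rceil$ for odd $i$ and $r_i=\lceil\beta\lambda^{h_i}/2\rceil$ for even $i$. All these choices are deterministic.

\emph{Odd $i$.} We choose nodes that meet $S$ and are pairwise disjoint over all odd $i$, starting with the smallest depth. For small $\beta$, the chosen nodes carry at most $\varepsilon n/2$ columns in total. So at each stage at least $n/q$ columns of $S$ remain, and they meet at least $\lambda^{h_i}/q\geq r_i$ available nodes. Let $\psi_{i,\nu}\in\R^m$ be the indicator of the columns of $L$ below $\nu$.

\emph{Even $i=2j$.} Partition the columns of each leaf into classes of size $q$ in which only $x_j$ varies. There are $n/q$ classes and $|S|\geq n/q+\varepsilon n$. Hence at least $\varepsilon n/q$ classes, belonging to at least $\varepsilon N$ leaves, contain two columns of $S$. Each set $P_\gamma$ meets $O(1)$ others. By the pigeonhole principle and a greedy choice, there are $x,x'\in[q]^J$ differing only in coordinate $j$, and at least $cN$ leaves $\gamma'$ with disjoint sets $P_{\gamma'}$, such that $(\gamma',x)$ and $(\gamma',x')$ lie in $S$.

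Let $\cM_\nu$ be the set of these leaves below $\nu$. For small $\beta$, at least $r_i$ nodes of depth $h_i$ have $|\cM_\nu|\geq\beta|\nu|$. This is the last condition on $\beta$. Let $\cN_i$ consist of $r_i$ such nodes, and put $\psi_{i,\nu}=\mathbf e_{(j,\nu,x_j)}-\mathbf e_{(j,\nu,x'_j)}$. Subtracting the two offsets gives
\begin{equation}\label{merge}
\omega_{\gamma',x'}-\omega_{\gamma',x}\equiv\psi_{i,\nu}\pmod U\qquad\text{for all }\gamma'\in\cM_\nu .
\end{equation}
The left side is nonzero by the choice of $\Omega$. This relation is what merges rows: changes to a column on many disjoint sets of rows all have the same effect modulo $U$.

For $1\leq i\leq2J+2$, let $V_i$ be the subspace of $\R^m$ (for odd $i$) or of $U^\perp$ (for even $i$) that is orthogonal to all the vectors $\psi_{l,\nu}$ with $l=i,i+2,\dots$ and $l\leq2J$. Vectors of the same parity have disjoint supports. The even ones lie in the tag rows, so they are also independent modulo $U$. Hence
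\[
\dim V_i=m-d_i,\qquad d_i=r_i+r_{i+2}+\cdots,\qquad d_{2J+1}=d_{2J+2}=0 .
\]
For $i\leq2J$ we have $d_i=(1+o(1))r_i\leq b$. It follows from \eqref{depths} that
\begin{equation}\label{slack}
d_i\geq d_{i+1}\qquad\text{and}\qquad d_i-d_{i+1}+1\geq c\lambda^{h_{i+1}}\qquad(1\leq i\leq2J+1).
\end{equation}
Let $W_i$ be the annihilator of $V_i$ under the pairing \eqref{pairing}. This is a random subspace of $U^\perp$ for odd $i$, and of $\R^m$ for even $i$.

\subsection{The Randomness Available at Each Scale}
Put $M_i=L\tr$ for odd $i$ and $M_i=L$ for even $i$. The next lemma isolates randomness that acts on $V_{i+2}$ but is invisible on $V_i$.

\begin{lemma}\label{fresh}
For each $1\leq i\leq2J$ there are a $\sigma$-field $\cF_i$, an $\cF_i$-measurable matrix $M_i^0$, and random vectors $X_\nu$, $\nu\in\cN_i$, such that
\begin{equation}\label{decomp}
M_i\tr v=(M_i^0)\tr v+\sum_{\nu\in\cN_i}(v\cdot\psi_{i,\nu})X_\nu\qquad\text{for all }v\in V_{i+2}.
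\end{equation}
Given $\cF_i$, the $X_\nu$ are independent. On an $\cF_i$-measurable event that contains $\cE$, they are also conditionally $c\lambda^{10-h_i}$-diffuse.
\end{lemma}
\begin{proof}
\emph{Odd $i$.} Call a row \emph{clean} for $\nu$ if no proper descendant of $\nu$ touches it. Let $\cF_i$ reveal all random choices except those made at the nodes $\nu\in\cN_i$ in their clean rows. Let $X_\nu$ equal $c_\nu$ on the clean rows and zero elsewhere. Every column below $\nu$ agrees with $c_\nu$ on the clean rows, and all other entries of $L$ are revealed. Thus $L=L^0+\sum_\nu X_\nu\psi_{i,\nu}\tr$ with $L^0$ measurable, which gives \eqref{decomp}.

The clean coordinates are independent, and each is sampled afresh with probability at least $\lambda^{10-h_i}$. By Lemma \ref{typical}(a), on $\cE$ the number of rows that are not clean for $\nu$ is at most
\[
\sum_{h=14}^H\lambda^{h-13}\,O(kp_h)=O(k/\lambda^3).
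\]
Whenever this bound holds, \eqref{coin} gives the required diffuseness.

\emph{Even $i$.} Let $x,x'$ be the two labels chosen for $i$. For a leaf $\gamma$ and for $\gamma'\in\bigcup_{\nu\in\cN_i}\cM_\nu$, call the pair $(\gamma,\gamma')$ \emph{open} if:
\begin{enumerate}
\item the vector of the parent of $\gamma$ equals $\alpha+\omega_{\gamma',x}$ on $P_{\gamma'}$;
\item no operation at $\gamma$, other than the patch $\gamma'$, writes to $P_{\gamma'}$;
\item at $\gamma$, the patch $\gamma'$ either is not applied or writes $\alpha+\omega_{\gamma',x'}$.
\end{enumerate}
The sets $P_{\gamma'}$ considered here are disjoint. So the first two conditions do not depend on the outcomes of any of these patches.

Let $\cF_i$ reveal which pairs are open, and all outcomes except those of the patches of the open pairs. For an open pair, let $\xi_{\gamma\gamma'}$ indicate that the patch is applied. Given $\cF_i$, these indicators are independent and have means of order $p$. Changing one from $0$ to $1$ adds $\omega_{\gamma',x'}-\omega_{\gamma',x}$ to $c_\gamma$ and changes nothing else. By \eqref{merge}, we obtain \eqref{decomp} with
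\[
(X_\nu)_\gamma=\sum_{\gamma'\in\cM_\nu:\ (\gamma,\gamma')\text{ open}}\xi_{\gamma\gamma'} .
\]
The vectors $X_\nu$ use disjoint sets of indicators, so they are conditionally independent.

Assume $\cE$ and fix $\nu$. By Lemma \ref{typical}(b), all but $N/\lambda^{12}$ leaves $\gamma$ satisfy the first condition for at least $c|\cM_\nu|$ choices of $\gamma'\in\cM_\nu$. Such a pair is open unless $\gamma$ touches $P_{\gamma'}$. By Lemma \ref{typical}(a), this excludes $O(\lambda^{10}|\cM_\nu|)$ pairs in total, so only $O(\lambda^{10})$ leaves lose more than half of their pairs. Thus all but $k\lambda^{-5/2}$ coordinates of $X_\nu$ are sums of at least $c|\nu|$ indicators. Whenever this holds, \eqref{coin} shows that $X_\nu$ is $cp|\nu|$-diffuse. Finally, $p|\nu|=\lambda^{10-h_i}$.
\end{proof}

\subsection{The Induction}
For $1\leq i\leq2J+2$, put
\[
a_i=2^{-i}a_0,\qquad \ln D_i=2^{-i}c_0\,\lambda^{-h_i}\,k\ln k .
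\]
Let $\mathsf A_i$ be the event that $W_i$ is $(D_i,a_i)$-aperiodic. For $i\leq2J+1$, let $\mathsf R_i$ be the event that $V_i\cap W_{i+1}=\{0\}$. Since $V_{2J+1}=\R^m$ and $V_{2J+2}=U^\perp$, the event $\mathsf R_{2J+1}$ says that $G_S$ is nonsingular. So \eqref{goal} follows by adding the bounded number of estimates in the next two lemmas. No independence between the different steps is needed.

\begin{lemma}\label{start}
$\Pr[\cE\setminus(\mathsf A_1\cap\mathsf A_2\cap\mathsf R_1)]\leq k^{-ck}$.
\end{lemma}
\begin{proof}
Condition on everything except the resampling of single coordinates at the leaves. The entries of $L$ are then independent. By \eqref{coin}, its rows and columns are $cp$-diffuse, the exceptional coordinates being those fixed by the sets $F_\gamma$. Let $L_0$ be obtained by replacing each column of $L$ with the vector of the parent of its leaf. It has rank at most $\lambda^{H-1}=b$, and on $\cE$ we have $\|L-L_0\|_F^2=O(pk^2)$.

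A vector in $W_1$ is orthogonal to every column of $S$ outside the nodes chosen for odd $i$, and hence to at least $(1/q+\varepsilon/2)n$ columns. A vector in $W_2$ is annihilated by the free rows, because their basis vectors lie in $V_2$. By Lemma \ref{spread}, on $\cE$ all vectors of $W_1$ and $W_2$ are spread.

Apply Lemma \ref{base} with $(M,V,Y)=(L\tr,U^\perp,V_1)$ and with $(M,V,Y)=(L,\R^m,V_2)$. Outside an event of probability $k^{-ck}$, the event $\cE$ implies that $W_1$ and $W_2$ are $(D_0,a_0)$-aperiodic. This gives $\mathsf A_1$ and $\mathsf A_2$.

For $\mathsf R_1$, take a basis of $V_2$ in reduced echelon form, and condition also on the rows of $L$ outside its pivot positions. The $m-d_2$ equations defining $W_2$ are now distinct rows of $L$ plus fixed vectors. They are independent and $cp$-diffuse, and $pa_0^2\geq\lambda^8$. Apply Lemma \ref{rank} with $V=V_1$ and $e=d_1-d_2$. By \eqref{slack}, the probability that $V_1\cap W_2$ contains a $(D_0,a_0)$-aperiodic line is at most $2^k(k^{A+1}/D_0)^{cb}\leq k^{-ck}$.
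\end{proof}

\begin{lemma}\label{induct}
For $1\leq i\leq2J$, $\Pr[(\cE\cap\mathsf A_i\cap\mathsf R_i)\setminus(\mathsf A_{i+2}\cap\mathsf R_{i+1})]\leq k^{-ck}$.
\end{lemma}
\begin{proof}
By \eqref{decomp}, $\cF_i$ determines the pairing of $V_i$ with the whole opposite space. It therefore determines $W_i$, $\mathsf A_i$, and $\mathsf R_i$. Condition on an outcome for which $\mathsf A_i$ and $\mathsf R_i$ hold and the $X_\nu$ are $\sigma$-diffuse, where $\sigma=c\lambda^{10-h_i}$.

By $\mathsf R_i$, the pairing between $V_i$ and $V_{i+1}$ has rank $\dim V_i$. Consequently,
\begin{equation}\label{dims}
\dim W_i=d_i,\qquad\dim(V_{i+1}\cap W_i)=d_i-d_{i+1}=r_i-(d_{i+1}-d_{i+2}).
\end{equation}
Also, $\sigma a_{i+2}^2\geq ck\lambda^{8-h_i}$, whereas $\ln D_{i+2}=O(k\lambda^{7-h_i}\ln k)$ by \eqref{depths}. So $\sigma a_{i+2}^2\geq2\ln D_{i+2}$.

Choose $v_\nu\in V_{i+2}$, for $\nu\in\cN_i$, such that $v_\nu\cdot\psi_{i,\nu'}$ is $1$ for $\nu'=\nu$ and $0$ otherwise. Together with $V_i$ these vectors span $V_{i+2}$. Let $X$ be the matrix with rows $M_i\tr v_\nu=(M_i^0)\tr v_\nu+X_\nu$. Its rows are independent and $\sigma$-diffuse, and $W_{i+2}=W_i\cap\ker X$.

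The $v_\nu$ may be very long, which is why Lemma \ref{step} involves a matrix $B$. Let $\Psi$ have columns $\psi_{i,\nu}$, let $\Pi$ be the orthogonal projection onto $V_{i+2}$, and put $B=\Pi\Psi/\sqrt k$. The columns of $\Psi$ are orthogonal and have norm at most $\sqrt k$, so $\|B\|\leq1$. For $y\in W_i$ we have $\Pi\Psi Xy=\Pi M_iy$, since both sides lie in $V_{i+2}$ and have the same inner products with $V_i$ and with the $v_\nu$. As $\|M_i\|=O(k)$, this gives $|BXy|\leq k|y|$.

The orthogonal complement of $V_{i+2}$, in $\R^m$ or $\R^k$, has a basis of integer vectors. For odd $i$ it consists of at most $k/\lambda$ vectors of norm at most $\sqrt k$. For even $i$ it consists of at most $k$ vectors of bounded norm. By Hadamard's inequality its volume is at most $C^k$. Adjoining the columns of $\Psi$ gives an independent set of integer vectors, whose volume is at least $1$. The ratio of the two volumes is $\vol(\Pi\Psi)$. Hence $\vol(B)\geq k^{-r_i/2}C^{-k}\geq\exp(-O(k))$.

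Lemma \ref{step} now shows that $\mathsf A_{i+2}$ fails with probability at most $C^kD_{i+2}^{d_{i+2}}D_i^{-d_i}$. This is at most $k^{-ck}$, because
\[
d_i\ln D_i\geq ck\ln k\qquad\text{and}\qquad d_{i+2}\ln D_{i+2}\leq(1/4+o(1))\,d_i\ln D_i .
\]
If $\mathsf A_{i+2}$ holds and $\mathsf R_{i+1}$ fails, then $(V_{i+1}\cap W_i)\cap\ker X$ contains a $(D_{i+2},a_{i+2})$-aperiodic line. By Lemma \ref{rank}, \eqref{dims}, and \eqref{slack}, this has probability at most
\[
2^k\big(k^{A+1}/D_{i+2}\big)^{d_{i+1}-d_{i+2}+1}\leq k^{-ck}.\qedhere
\]
\end{proof}

This proves \eqref{goal} and completes the proof of Theorem \ref{main}.

\section{Conclusions}\label{concl}
At every fixed rate above $1/2$, a sufficiently long binary code can match the execution time of an MDS code exactly and still be encoded with $O(n^{1+\delta})$ additions and subtractions. At rates up to $1/2$, no binary code with $k\geq2$ is MDS, since two rows are equal or opposite on at least half of the columns.

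Three questions remain. At fixed rates between $1/2$ and $1$, the least variation of a binary MDS matrix lies between $\Omega(n\log n)$ and $n^{1+o(1)}$, and we do not know its order. Our proof requires very large $n$, so an explicit construction would be valuable. Finally, we do not know whether codes with these parameters can also be decoded in nearly linear time.

\appendices
\section{Proof of Lemma \ref{sparse}}\label{app}
We use two classical results.
\begin{itemize}
\item Gallager \cite{Gallager}: for each $\eta'>0$ there are $\zeta>0$ and $w_1$ such that, for large $n$, some $0/1$ matrix with $n$ columns and at most $\eta'n$ rows has at most $w_1$ ones in each row and column, and any $\zeta n$ or fewer of its columns are independent over $\mathbb F_2$. These columns are then independent over $\R$.
\item The Kolmogorov--Rogozin inequality \cite{Esseen}: a sum of independent variables $\xi_j$, each taking finitely many values, equals any given number with probability at most $C_0\big(\sum_j(1-\max_y\Pr[\xi_j=y])\big)^{-1/2}$, where $C_0$ is absolute.
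\end{itemize}

Let $\Omega_1$ be a Gallager matrix with at most $\eta K/4$ rows. Let the remaining rows form a matrix $\Omega_2$ with independent entries, equal to $1$ with probability $t/n$ and to $0$ otherwise. Here $t$ is a large constant. With probability at least $1/2$, the matrix $\Omega_2$ has at most $2tK$ ones. In that case, replacing its $\lfloor\eta K/4\rfloor$ heaviest rows and its $\lfloor\zeta n/2\rfloor$ heaviest columns by zeros leaves at most $8t/\eta$ ones in each row and $4t/\zeta$ in each column. It remains to show that, with probability above $1/2$, the stacked matrix is injective on all the given subspaces, whichever rows and columns are zeroed.

Fix a subspace $\cX$ and a choice of zeroed rows and columns. Start from $\cX\cap\ker\Omega_1$, and expose the surviving rows of $\Omega_2$, of which there are at least $(1-\eta/2)K$. A nonzero vector of the current kernel has at least $\zeta n/2$ nonzero coordinates in surviving columns. So the next row vanishes on a nonzero kernel with conditional probability at most $C_0(\zeta t/2)^{-1/2}$. If the final kernel is nonzero, this happens at least $\eta K/2$ times. The union bound over the subspace, the zeroed rows and columns, and the positions of these events gives a total of at most
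\[
4^{n+K}\big(C_0(\zeta t/2)^{-1/2}\big)^{\eta K/2},
\]
which is below $1/2$ for large $t$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{SJM} M.~Soleymani, M.~V. Jamali, and H.~Mahdavifar, ``Coded computing via binary linear codes: Designs and performance limits,'' arXiv:2103.01503, 2021.

\bibitem{Lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp. 1514--1529, 2018.

\bibitem{Pilanci} M.~Pilanci, ``Computational polarization: An information-theoretic method for resilient computing,'' arXiv:2109.03877, 2021.

\bibitem{FM} D.~Fathollahi and M.~Mondelli, ``Polar coded computing: The role of the scaling exponent,'' arXiv:2201.10082, 2022.

\bibitem{FNS} L.~Fukshansky, D.~Needell, and B.~Sudakov, ``An algebraic perspective on integer sparse recovery,'' \emph{Appl. Math. Comput.}, vol.~340, pp. 31--42, 2019.

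\bibitem{KS} S.~Konyagin and B.~Sudakov, ``An extremal problem for integer sparse recovery,'' arXiv:1904.08661, 2019.

\bibitem{KL} S.~R. Karingula and S.~Lovett, ``Singularity of random integer matrices with large entries,'' arXiv:2010.12081, 2020.

\bibitem{Tikh} K.~Tikhomirov, ``Singularity of random Bernoulli matrices,'' \emph{Ann. of Math.}, vol.~191, no.~2, pp. 593--634, 2020.

\bibitem{HSW} X.~Hu, Z.~Song, and X.~Wu, ``Sharp singularity asymptotics for discrete random matrices,'' arXiv:2609.39463, 2026.

\bibitem{DJM} D.~Divsalar, H.~Jin, and R.~J. McEliece, ``Coding theorems for `turbo-like' codes,'' in \emph{Proc. 36th Allerton Conference}, 1998.

\bibitem{EA} E.~Boyle, G.~Couteau, N.~Gilboa, Y.~Ishai, L.~Kohl, N.~Resch, and P.~Scholl, ``Correlated pseudorandomness from expand-accumulate codes,'' in \emph{Proc. CRYPTO}, 2022.

\bibitem{Gal} A.~G\'al, K.~A. Hansen, M.~Kouck\'y, P.~Pudl\'ak, and E.~Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.

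\bibitem{Valiant} L.~G. Valiant, ``Graph-theoretic properties in computational complexity,'' \emph{J. Comput. System Sci.}, vol.~13, pp. 278--285, 1976.

\bibitem{AV} N.~Alon and V.~H. Vu, ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol.~79, pp. 133--160, 1997.

\bibitem{RV08} M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, no.~2, pp. 600--633, 2008.

\bibitem{RV09} M.~Rudelson and R.~Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.}, vol.~62, pp. 1707--1739, 2009.

\bibitem{Liv} G.~V. Livshyts, ``The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding,'' \emph{J. Anal. Math.}, vol.~145, 2021.

\bibitem{KKS} J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol.~8, no.~1, pp. 223--240, 1995.

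\bibitem{Esseen} C.~G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~5, pp. 210--216, 1966.

\bibitem{RV15} M.~Rudelson and R.~Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, no.~19, 2015.

\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\end{thebibliography}
\end{document}
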